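# TIGHT EXPONENTIAL COMPLEXITY OF A HYBRID DIRECT SEARCH AND PROJECTED SIMPLEX GRADIENT METHOD WITH PRESCRIBED POLL DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Custódio, Krulikovski, and Raydan proposed a derivative-free method for convex constrained minimization, in which every unsuccessful poll of Directional Direct Search (DDS) is followed by a Spectral Projected Gradient (SPG) step based on a simplex gradient. We determine its worst-case iteration complexity, up to the constant in the exponent. We assume fixed parameters, a Lipschitz continuous gradient, a bounded level set, and orthonormal poll bases that are prescribed in advance and kept after successful polls. In dimension nine, reaching an $\varepsilon$-stationary point takes $\exp(\Theta(\varepsilon^{-2}))$ iterations in the worst case. In dimension three, reaching an optimality gap $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1}))$ iterations for convex functions, and $\varepsilon^{-\Theta(1/\mu)}$ for $\mu$-strongly convex functions when $\mu$ is small and $\varepsilon\le\mu^2$. The upper bounds hold in every fixed dimension. The convex lower bound is attained by quadratics on a quarter of a ball, and the nonconvex one persists if the poll points are projected. Doubling the step size after successful polls can destroy convergence, whereas a slower contraction combined with sufficient decrease restores an $O(\varepsilon^{-2})$ bound.

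**Key words.** Derivative-free Optimization, Convex Constrained Optimization, Directional Direct Search, Spectral Projected Gradient, Worst-case Complexity, Lower Bounds

## 1. Introduction.

We are concerned with the problem

$$\begin{array}{rl}\text{minimize}& f(x)\\ \text{subject to}& x\in\Omega,\end{array}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is smooth, only its values are available, and $\Omega$ is a closed convex set onto which one can project.

Custódio, Krulikovski, and Raydan [8] combined Directional Direct Search (DDS) with the Spectral Projected Gradient (SPG) method [5]. When a poll fails, their algorithm, DDS-SPG, contracts the step size and recycles the poll values into a projected simplex gradient step. The step size is never increased. They analyze the stationarity of limit points and report savings in function evaluations, but give no rate of convergence.

The literature suggests a polynomial rate. Unconstrained direct search with sufficient decrease needs $O(\varepsilon^{-2})$ iterations [18], and $O(\varepsilon^{-1})$ under convexity [9]. Both bounds hold when the step size is never increased [15]. Polynomial bounds are also known for direct search with poll sets adapted to polyhedral constraints [16], for model-based methods on convex sets [12], and for nonmonotone projected gradient methods [10].

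We show that DDS-SPG has no polynomial bound when its poll bases are prescribed in advance. This covers the OrthoMADS directions [1] used in [8] for general convex sets. Table 1 summarizes the results. The complexity of the hybrid is the exponential of the bound that its SPG steps satisfy on their own.

TABLE 1. *Worst-case numbers of iterations under Hypotheses 3.1–3.3, for fixed parameters. The upper bounds hold for every fixed $n$.*

| Objective and target | SPG steps alone | DDS-SPG | Lower bound attained by |
|---|---|---|---|
| Nonconvex, $\varepsilon$-stationarity | $O(\varepsilon^{-2})$ | $\exp(\Theta(\varepsilon^{-2}))$ | functions on a fixed convex body in $\mathbb R^9$ |
| Convex, gap $\varepsilon$ | $O(\varepsilon^{-1})$ | $\exp(\Theta(\varepsilon^{-1}))$ | quadratics on a quarter of a ball in $\mathbb R^3$ |
| $\mu$-strongly convex, $\mu$ small, gap $\varepsilon\le\mu^2$ | $O(\mu^{-1}\log\frac1\varepsilon)$ | $\exp(\Theta(\mu^{-1}\log\frac1\varepsilon))$ | quadratics on a wedge of a ball in $\mathbb R^3$, with angle $\Theta(1/\log\frac1\varepsilon)$ |

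The cause is the interaction of the two steps. Along an edge of $\Omega$, the polls fail while the SPG steps make progress, so the step size becomes exponentially small far from any solution. Later the polls start to succeed. Each success moves the iterate by that tiny step size and prevents an SPG step.

The closest negative results are the examples of Audet [3] for pattern search, and the analysis of Huang and Zhang [13], where repeated failures make probabilistic direct search stop short of a solution. Both concern limiting behavior. We know of no earlier complexity bound for DDS-SPG. Prescribing the iterates and then interpolating follows Cartis, Gould, and Toint [6], whose iterates do not stay in a fixed bounded set. To keep ours bounded we use a fractal curve, an idea that goes back to Whitney [19].

Section 2 collects the tools, and Section 3 states the algorithm. The bounds are proved in Section 4. Three variants are examined in Section 5, and Section 6 contains final remarks.

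**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(x;r)$ for a closed ball, and $P_\Omega$ for the projection onto $\Omega$. A point $x\in\Omega$ is $\varepsilon$-stationary if $\chi(x)=\|P_\Omega(x-\nabla f(x))-x\|\le\varepsilon$. The optimal value is $f_*$. The positive constants $c$ and $C$ may change from line to line.

## 2. Preliminaries.

### 2.1. Poll sets and simplex gradients.

The poll directions will be the columns of $[H,-H]$, where $H=[h_1\cdots h_n]$ is orthogonal. Every unit vector has inner product at least $1/\sqrt n$ with one of them. The least squares simplex gradient on the points $x\pm\delta h_i$ is

$$g=\sum_{i=1}^n\frac{f(x+\delta h_i)-f(x-\delta h_i)}{2\delta}\,h_i. \tag{2.1}$$

It equals $\nabla f(x)$ if $f$ is quadratic or affine on $B(x;\delta)$. If $\nabla f$ is $L$-Lipschitz, then $\|g-\nabla f(x)\|\le\sqrt nL\delta/2$.

LEMMA 2.1. *Let $\bar H_0,\dots,\bar H_{J-1}$ be fixed orthogonal matrices, and let $U$ be uniformly distributed on the orthogonal group. Let $m<n$ and let $W_k\subset\mathbb R^m$ be Borel sets, contained in $B(0;3/4)$ if $m=n-1$. The probability that, for some $k$, a column of $U[\bar H_k,-\bar H_k]$ has its last $m$ coordinates in $W_k$ is at most $C_n\sum_k\operatorname{vol}(W_k)$.*

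*Proof.* Each column is uniform on the unit sphere. Its last $m$ coordinates have density proportional to $(1-\|y\|^2)^{(n-m-2)/2}$ on the unit ball, and this density is bounded on $W_k$. Add the $2nJ$ probabilities. ∎

### 2.2. Two classical theorems.

THEOREM 2.2 (Whitney–Glaeser [11]; see also [4]). *Let $E\subset\mathbb R^n$ be closed. Suppose that $f:E\to\mathbb R$ and $g:E\to\mathbb R^n$ satisfy, for all $x,x'\in E$,*

$$|f(x')-f(x)-g(x)^\top(x'-x)|\le K\|x'-x\|^2,\qquad\|g(x')-g(x)\|\le K\|x'-x\|.$$

*Then $f$ extends to a function on $\mathbb R^n$ whose gradient is $C_nK$-Lipschitz and equals $g$ on $E$.*

THEOREM 2.3 (Assouad [2, Proposition 4.4]). *There is $A\ge1$ such that, for every $S>0$, some map $\varphi:[0,S]\to\mathbb R^3$ satisfies $\varphi(0)=0$ and*

$$|t-t'|^{1/2}\le\|\varphi(t)-\varphi(t')\|\le A|t-t'|^{1/2}\quad\text{for all }t,t'\in[0,S].$$

The case of general $S$ follows from $S=1$ by scaling.

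## 3. The hybrid approach.

We restate the method of [8], with exact projections and no stopping rule.

---

**Algorithm DDS-SPG.** Choose $x_0\in\Omega$, $\delta_0>0$, $\theta,\gamma\in(0,1)$, $M\in\mathbb N$, $0<\lambda_{\min}<\lambda_{\max}$, $0<\sigma_1<\sigma_2<1$, and numbers $\eta_k\ge0$ that vanish for $k\ge\bar k$. Set $n_{SPG}=0$.

**For** $k=0,1,2,\dots$

1. **Poll step:** Let $D_k$ be the set of columns of $[H_k,-H_k]$, with $H_k$ orthogonal. If some $h\in D_k$ satisfies $x_k+\delta_kh\in\Omega$ and $f(x_k+\delta_kh)<f(x_k)$, take any such point as $x_{k+1}$, set $n_{SPG}=0$, and call the poll successful.

2. **Step size update:** After a successful poll, set $\delta_{k+1}=\delta_k$ and skip Step 3. Otherwise set $\delta_{k+1}=\theta\delta_k$.

3. **SPG step:** Compute $g_k$ by (2.1), using all the poll points, feasible or not. Set
$$\lambda_k=\min\{\lambda_{\max}+\delta_k,\max\{\lambda_{\min},\hat\lambda_k\}\},\qquad d_k=P_\Omega(x_k-\lambda_kg_k)-x_k.$$
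Let $f_{\max}$ be the largest value of $f$ at the last $\min\{k+1,M\}$ iterates. Starting from $\alpha=1$, replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$ until
$$f(x_k+\alpha d_k)\le f_{\max}+\gamma\alpha g_k^\top d_k+\eta_k.$$
If $f(x_k+\alpha d_k)<f(x_k)$, the step is successful: take this point as $x_{k+1}$ and increase $n_{SPG}$ by one. Otherwise set $x_{k+1}=x_k$.

---

If $n_{SPG}<2$, then $\hat\lambda_k=1/\|P_\Omega(x_k-g_k)-x_k\|_\infty$, with $1/0=+\infty$. Otherwise, let $i$ and $i'$ be the last two iterations with a successful SPG step, and put $s=x_i-x_{i'}$ and $y=g_i-g_{i'}$. Then $\hat\lambda_k=s^\top s/s^\top y$ if $s^\top y>0$, and $\hat\lambda_k=+\infty$ if not. We write $\Lambda=\lambda_{\max}+\delta_0$, so that $\lambda_k\in[\lambda_{\min},\Lambda]$.

*Hypothesis* 3.1. The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, the set $\{x\in\Omega:f(x)\le f(x_0)\}$ has diameter at most $R$, and $f(x_0)-f_*\le\Delta$.

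*Hypothesis* 3.2. After a successful poll, $H_{k+1}=H_k$.

*Hypothesis* 3.3. There is a sequence $\{\bar H_k\}$, independent of the problem, such that $H_k=\bar H_k$ whenever all the previous polls have failed.

The last two hypotheses hold whenever the basis is a fixed function of the step size. This is the case for normalized OrthoMADS directions, since the current step size is always the smallest one so far. Hypothesis 3.3 excludes directions built from a description of the constraints, which [8] uses for polyhedra.

An *orientation* of a problem $(f,\Omega,x_0)$ is a problem $(f\circ U,U^\top\Omega,U^\top x_0)$ with $U$ orthogonal. Fractions of orientations refer to the uniform distribution of $U$. We always compute in the original coordinates. There, the bases $\bar H_k$ become $U\bar H_k$, and $\|\cdot\|_\infty$ becomes a norm lying between $\|\cdot\|/\sqrt n$ and $\|\cdot\|$. Nothing else changes.

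## 4. Complexity analysis.

We first bound the number of SPG steps, which gives the upper bounds. We then construct matching examples.

### 4.1. Upper bounds.

For $x\in\Omega$, define

$$\psi(x)=\max_{x+d\in\Omega}\left\{-\nabla f(x)^\top d-\|d\|^2/\lambda_{\min}\right\}.$$

LEMMA 4.1. *Under Hypothesis 3.1, there are $c_1,c_2>0$, depending only on $n$, $L$, and the parameters, such that every completed SPG step satisfies*

$$f(x_{k+1})\le f_{\max}-c_1\psi(x_k)+c_2\delta_k^2+\eta_k.$$

*Proof.* Let $e=\|g_k-\nabla f(x_k)\|\le\sqrt nL\delta_k/2$ and $q=-g_k^\top d_k$. The vector $d_k$ minimizes $Q(d)=g_k^\top d+\|d\|^2/(2\lambda_k)$ over $\Omega-x_k$. Since $Q(d_k)\le0$, we have $\|d_k\|^2\le2\Lambda q$. For every $d\in\Omega-x_k$,

$$q\ge-Q(d)\ge-\nabla f(x_k)^\top d-e\|d\|-\frac{\|d\|^2}{2\lambda_{\min}}\ge-\nabla f(x_k)^\top d-\frac{\|d\|^2}{\lambda_{\min}}-\frac{\Lambda e^2}2.$$

Hence $q\ge\psi(x_k)-\Lambda e^2/2$.

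Put $\bar q=8\Lambda e^2/(1-\gamma)^2$. If $q\ge\bar q$, then $e\|d_k\|\le(1-\gamma)q/2$, and

$$f(x_k+\alpha d_k)\le f(x_k)-\alpha q+\alpha(1-\gamma)q/2+L\Lambda\alpha^2q.$$

The line search test therefore holds whenever $\alpha\le(1-\gamma)/(2L\Lambda)$, and the accepted $\alpha$ is at least $\bar\alpha=\min\{1,\sigma_1(1-\gamma)/(2L\Lambda)\}$. As $f(x_{k+1})\le f(x_k+\alpha d_k)$, we obtain

$$f(x_{k+1})\le f_{\max}-\gamma\bar\alpha(q-\bar q)+\eta_k.$$

If $q<\bar q$, the same inequality follows from $f(x_{k+1})\le f(x_k)$. Inserting the bounds on $q$ and $e$ completes the proof. ∎

LEMMA 4.2. *Under Hypothesis 3.1, let $x$ be an iterate and $F=f(x)-f_*$. Then:*

1. $\psi(x)\ge\min\{1/2,\lambda_{\min}/4\}\,\chi(x)^2$;
2. *if $f$ is convex,* $\psi(x)\ge\min\{F/2,\lambda_{\min}F^2/(4R^2)\}$;
3. *if $f$ is $\mu$-strongly convex,* $\psi(x)\ge\min\{1/2,\mu\lambda_{\min}/8\}\,F$.

*Proof.* Suppose that $x+d\in\Omega$ and $-\nabla f(x)^\top d\ge p>0$. Testing $td$ with $t\in[0,1]$ gives $\psi(x)\ge\min\{p/2,\lambda_{\min}p^2/(4\|d\|^2)\}$. For the first item, take $d=P_\Omega(x-\nabla f(x))-x$ and $p=\chi(x)^2$. For the others, take $d=x_*-x$, with $x_*$ a minimizer, and $p=F$. Then use $\|d\|\le R$ or $\|d\|^2\le2F/\mu$. The cases with $p=0$ are trivial. ∎

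The next proof uses the usual telescoping argument for nonmonotone line searches (see, e.g., [7]).

THEOREM 4.3. *Assume Hypothesis 3.1, let $0<\varepsilon\le1/2$, and suppose that DDS-SPG generates $x_0,\dots,x_N$. Consider the following cases:*

1. *$\chi(x_k)>\varepsilon$ for all $k\le N$, and $\mathcal B=\varepsilon^{-2}$;*
2. *$f$ is convex, $f(x_N)-f_*>\varepsilon$, and $\mathcal B=\varepsilon^{-1}$;*
3. *$f$ is $\mu$-strongly convex, $f(x_N)-f_*>\varepsilon$, and $\mathcal B=\mu^{-1}\log(1/\varepsilon)$.*

*In each case, at most $C\mathcal B$ of the first $N$ iterations contain an SPG step. If Hypothesis 3.2 also holds, then $N\le\exp(C\mathcal B)$. The constant $C$ depends only on $n$, $L$, $R$, $\Delta$, and the parameters.*

*Proof.* Let $i_0<\dots<i_{J-1}<N$ be the iterations with an SPG step, so that $\delta_{i_j}=\delta_0\theta^j$. Put $F_j=f(x_{i_j})-f_*$. The function values are nonincreasing and $i_j-M+1\ge i_{j-M+1}$. Thus, Lemma 4.1 gives

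$$c_1\psi(x_{i_j})\le F_{j-M+1}-F_{j+1}+c_2\delta_{i_j}^2\qquad\text{for }\max\{M-1,\bar k\}\le j\le J-2.\tag{4.1}$$

Let $\tau>0$. Suppose that $j\ge\bar k$, that $c_2\delta_{i_j}^2\le c_1\tau/2$, and that $\psi(x_{i_l})\ge\tau$ for $j\le l\le j'$. Summing (4.1) from $j+M-1$ to $j'-1$ yields

$$j'-j\le M+\frac{2MF_j}{c_1\tau}.\tag{4.2}$$

In the first case, Lemma 4.2 allows $\tau=c\varepsilon^2$. After discarding the first $O(\log(1/\varepsilon))$ indices, (4.2) applies, and $J\le C\varepsilon^{-2}$.

In the other two cases, $\psi$ is at least $c\varepsilon^2$ or $c\mu\varepsilon$ at every iterate. We discard the first $O(\log(1/\varepsilon))$ or $O(\log(L/\mu)+\log(1/\varepsilon))$ indices, respectively. The remaining indices form $O(\log(1/\varepsilon))$ consecutive groups, defined by $2^m\varepsilon<F_j\le2^{m+1}\varepsilon$ with $m\ge0$. By Lemma 4.2 and (4.2), group $m$ has at most $C(1+2^{-m}/\varepsilon)$ elements in the second case, and at most $C/\mu$ in the third. Hence $J\le C\mathcal B$.

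Under Hypothesis 3.2, the iterates that share a step size $\delta$ are distinct points of a lattice $x+\delta H\mathbb Z^n$, within a set of diameter $R$. There are at most $(1+R/\delta)^n$ of them. Therefore

$$N+1\le(J+1)\left(1+\frac{R}{\delta_0\theta^J}\right)^n\le\exp(C\mathcal B).\qquad∎$$

The bound on $J$ does not use the failure of the polls. It therefore holds for the method that never accepts a poll point and always contracts and takes the SPG step. This gives the second column of Table 1.

*Remark* 4.4. Once $\eta_k=0$, backtracking along an ascent direction might not terminate, which is why Theorem 4.3 refers to the iterates actually generated. To force termination, declare the SPG step unsuccessful when backtracking produces $\alpha<\delta_k$. Lemma 4.1 then holds as soon as $\delta_k\le\bar\alpha$, so the upper bounds are unchanged. None of the examples below backtracks during the iterations considered.

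### 4.2. The first case: Convex objective functions.

For $\beta\ge1$, consider the intersection of a ball and two half-spaces,

$$\Omega_\beta=\{(t,z,v)\in\mathbb R^3: z\ge\beta|v|,\ t^2+z^2+v^2\le4\}.$$

THEOREM 4.5. *Assume Hypothesis 3.3. There is $c>0$, depending only on the parameters, with the following property. For all $\beta\ge1$ and $0<\mu\le c$, there is a quadratic $f$, with Hessian eigenvalues in $[\mu,1/\Lambda]$ and unconstrained minimizer in $\Omega_\beta$, such that, from $x_0=(1,0,0)$ and for at least half of the orientations,*

$$f(x_k)-f_*>\mu e^{-6\beta}\qquad\text{for all }k\le\exp(c\beta/\mu).$$

*Proof.* Put $\omega=(1-\gamma)/(2\Lambda)$, $b=\sqrt{2\mu/\omega}$, and $\tau=e^{-2\beta}$. We take $\mu$ small enough that $b\le1/8$. Define

$$f(t,z,v)=\frac\omega2\left[b^2t^2+\big(z+b(t-2\tau)\big)^2+v^2\right].$$

The $(t,z)$ block of the Hessian has determinant $\omega^2b^2$ and trace $\omega(1+2b^2)$. Hence all the eigenvalues lie in $[\mu,L]$, with $L=3\omega/2\le1/\Lambda$. The minimizer is $(0,2b\tau,0)$, $f_*=0$, and $f\ge\mu t^2$.

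*The SPG steps.* Simplex gradients are exact. At every iterate, $\|\nabla f\|^2\le2Lf(x_0)\le3\omega^2b^2\le\Lambda^{-2}$. Moreover, $s^\top y\le L\|s\|^2$. Both rules thus give $\hat\lambda_k\ge\Lambda$, so $\lambda_k=\lambda_{\max}+\delta_k$. The projection satisfies $\|d_k\|^2\le-\Lambda g_k^\top d_k$, and $L\Lambda/2\le1-\gamma$. Hence $\alpha=1$ is accepted, with strict decrease unless $d_k=0$.

Consequently, whatever the polls do, the SPG step performed after $j$ previous failures applies the map

$$\Phi_j(x)=P_{\Omega_\beta}\big(x-(\lambda_{\max}+\delta_0\theta^j)\nabla f(x)\big).$$

This map is nonexpansive because $L\Lambda\le1$.

*A reference sequence.* Let $\bar x_0=x_0$ and $\bar x_{j+1}=\Phi_j(\bar x_j)$. Write $\bar x_j=(t_j,z_j,0)$ and $\omega_j=\omega(\lambda_{\max}+\delta_0\theta^j)\in[\omega\lambda_{\max},1/2]$. As long as $z_j=0$,

$$t_{j+1}-\tau=(1-2\omega_jb^2)(t_j-\tau),\qquad z_{j+1}=\omega_jb\max\{2\tau-t_j,0\}.$$

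For $j\le\beta/(2b^2)$, induction gives $z_j=0$ and

$$t_j-\tau\ge(1-\tau)e^{-2b^2j}\ge(1-\tau)e^{-\beta}\ge2\tau.\tag{4.3}$$

Let $m$ be the first index with $t_m<2\tau$. Then $z_m=0$, $t_m-\tau\ge3\tau/4$, $t_{m+1}-\tau\ge9\tau/16$, and $0<z_{m+1}\le b\tau/8$. One more step gives

$$t_{m+2}-\tau=(1-2\omega_{m+1}b^2)(t_{m+1}-\tau)-\omega_{m+1}bz_{m+1}>0,$$

$$z_{m+2}\ge\omega_{m+1}b(2\tau-t_{m+1})\ge\omega_{m+1}b(t_m-t_{m+1})\ge\tfrac32(\omega\lambda_{\max})^2b^3\tau.$$

All these points have norm at most one. With

$$\zeta=\frac{(\omega\lambda_{\max})^2b^3\tau}{2\beta}\le\frac{b^2\tau}{16},$$

we conclude that

$$B(\bar x_{m+2};\zeta)\subset\Omega_\beta,\qquad t_j>\tau\ \text{ for all }j\le m+2.\tag{4.4}$$

*The first polls fail.* Let $j\le\beta/(2b^2)$. A direction $h=(h_t,h_z,h_v)$ that succeeds at $\bar x_j$ satisfies $h_z\ge\beta|h_v|$ by feasibility, and $\nabla f(\bar x_j)^\top h<0$ by convexity. Using (4.3),

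$$\beta|h_v|\le h_z<\frac{2b(t_j-\tau)}{t_j-2\tau}\le4b.$$

Thus $(h_z,h_v)$ lies in a triangle of area $16b^2/\beta$ contained in $B(0;3/4)$. Let $J=\lfloor c_3\beta/b^2\rfloor$, where $c_3\le1/2$ is a small absolute constant. By Lemma 2.1, the first $J$ polls fail for at least half of the orientations. Fix such an orientation and put $\bar\delta=\delta_0\theta^J$.

*The later iterates remain trapped.* Let $j(k)$ be the number of failed polls before iteration $k$. We claim that

$$j(k)\le m+2\quad\text{and}\quad\|x_k-\bar x_{j(k)}\|\le k\bar\delta\qquad\text{whenever }k\bar\delta\le\zeta.\tag{4.5}$$

For $k\le J$ we have $x_k=\bar x_k$, and $J<m$ by (4.3). Suppose that (4.5) holds for some $k\ge J$ with $(k+1)\bar\delta\le\zeta$. A successful poll increases the distance by at most $\delta_k\le\bar\delta$. After a failed poll, the same nonexpansive map is applied to both points. It remains to exclude a failure when $j(k)=m+2$.

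In that case all the poll points are feasible, by (4.4). The first coordinate of $x_k$ is at least $\tau/2$, so $\|\nabla f(x_k)\|\ge\mu\tau/2=\omega b^2\tau/4$. Since $\delta_k\le\zeta\le b^2\tau/16$, some $h\in D_k$ satisfies

$$f(x_k+\delta_kh)-f(x_k)\le-\frac{\omega b^2\tau}{4\sqrt3}\delta_k+\frac{3\omega}4\delta_k^2<0.$$

This proves (4.5).

By (4.4) and (4.5), $f(x_k)\ge\mu\tau^2/4>\mu e^{-6\beta}$ for all $k\le\zeta/\bar\delta$. Finally,

$$\log(\zeta/\bar\delta)\ge J\log(1/\theta)-3\log(1/b)-2\beta-\log\beta-C\ge c\beta/\mu$$

for all $\beta\ge1$, once $\mu$ is small enough. ∎

These problems satisfy Hypothesis 3.1 with constants independent of $\mu$ and $\beta$. Taking $\beta=1$ and $\mu=e^6\varepsilon$ gives $\exp(c/\varepsilon)$ iterations on a quarter of a ball. For small $\mu$ and $\varepsilon\le\mu^2$, taking $\beta=\frac16\log(\mu/\varepsilon)\ge\frac1{12}\log(1/\varepsilon)$ gives $\varepsilon^{-c/\mu}$ iterations. These bounds match the last two cases of Theorem 4.3.

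### 4.3. The second case: Nonconvex objective functions.

The previous example uses the upper safeguard on $\lambda_k$. The next one does not, and its constants are independent of $\lambda_{\max}$.

Write $x=(u,z,v)$, where $u$ and $v$ are vectors and $z$ is a scalar, and let

$$\mathcal C_\beta=\{(u,z,v):z\ge\beta\|v\|\},\qquad\Omega=\mathcal C_\beta\cap B(0;R_0).$$

For $k=0,\dots,T$, we will prescribe points $\bar x_k=(u_k,0,0)$, gradients $\bar g_k=(a_k,G_k,0)$, values $f_k$, and numbers $r_k\ge4\delta_0\theta^k$. Put

$$B_k=B(\bar x_k;r_k/4),\qquad\ell_k(x)=f_k+\bar g_k^\top(x-\bar x_k).$$

LEMMA 4.6. *Suppose that, for every ordered pair $(k,l)$ with $\ell_k\ne\ell_l$, the number $\rho=\|u_k-u_l\|$ satisfies*

$$r_k\le\rho,\qquad\|a_k\|\le K\rho,\qquad|G_k-G_l|\le K\rho,\qquad|f_k-f_l|\le K\rho^2.\tag{4.6}$$

*Then some function $f$, with $C_nK$-Lipschitz gradient on $\mathbb R^n$, has the values and gradient of $\ell_k$ on each $B_k$.*

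*Proof.* For such a pair, let $x\in B_k$ and $x'\in B_l$. Then $\|x-x'\|\ge\rho/2$ and $\|\bar g_k-\bar g_l\|\le3K\rho$. Also,

$$|\ell_l(x')-\ell_k(x')|=|f_l-f_k-a_k^\top(u_l-u_k)+(\bar g_l-\bar g_k)^\top(x'-\bar x_l)|\le3K\rho^2.$$

Theorem 2.2 applies on $\bigcup_kB_k$ with constant $12K$. ∎

All the prescribed data will be bounded independently of $T$. We may therefore fix $R_0$ so large that $B(0;R_0)$ contains the balls $B_k$ and every point projected below. At those points $P_\Omega=P_{\mathcal C_\beta}$. In particular, for $G_k\ge0$ and the step lengths $\lambda>0$ that occur,

$$P_\Omega(\bar x_k-\lambda\bar g_k)=(u_k-\lambda a_k,0,0).\tag{4.7}$$

THEOREM 4.7. *Assume Hypothesis 3.3. There are a convex body $\Omega\subset\mathbb R^9$ and constants $L,R,\Delta,c>0$, depending only on $\delta_0$, $\theta$, and $\lambda_{\min}$, with the following property. For every $0<\varepsilon\le c$, there are $f$ and $x_0$ satisfying Hypothesis 3.1 such that, for at least half of the orientations,*

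$$\chi(x_k)>\varepsilon\qquad\text{for all }k\le\exp(c\varepsilon^{-2}).$$

*Proof.* Take $u\in\mathbb R^3\times\mathbb R^3$, $v\in\mathbb R^2$, $\beta=1/3$, and $\lambda=\lambda_{\min}$. For a large integer $T$, set

$$r=T^{-1/2},\qquad r_0=\max\{4\delta_0,3/\theta\},\qquad r_k=\max\{r_0\theta^k,r\},\qquad t_k=\sum_{i<k}r_i^2.$$

Then $t_{T+1}\le S=r_0^2/(1-\theta^2)+2$, and $r_k=r$ for $k>T/2$. With $\varphi$ as in Theorem 2.3, define

$$u_k=\begin{cases}(\varphi(t_k),\varphi(t_{k+1})),&k\text{ even},\\(\varphi(t_{k+1}),\varphi(t_k)),&k\text{ odd}.\end{cases}$$

The step $w_k=u_{k+1}-u_k$ replaces $\varphi(t_k)$ by $\varphi(t_{k+2})$ in one block, and the blocks alternate. For $l>k$, that block of $u_l$ contains $\varphi(t_l)$ or $\varphi(t_{l+1})$. Hence

$$r_k\le\|w_k\|\le2Ar_k,\qquad w_k^\top w_{k+1}=0,\qquad\|u_l-u_k\|^2\ge t_l-t_k\ge r_k^2\ge r_l^2.\tag{4.8}$$

For a constant $\Gamma$ chosen below, put $f_k=-4A^2t_k/\lambda$ and

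$$a_k=-w_k/\lambda,\quad G_k=\Gamma\|u_k-u_T\|\quad(k<T),\qquad a_T=0,\quad G_T=-r.$$

By (4.8) and the triangle inequality, (4.6) holds with $K$ independent of $T$. Let $f$ be given by Lemma 4.6, and let $x_0=\bar x_0$. Since $\bar g_0$ and $\Omega$ are bounded, Hypothesis 3.1 holds with constants independent of $T$.

*The polls along the path fail.* Let $k<T$. The poll around $\bar x_k$ with step size $\delta_0\theta^k$ lies in $B_k$, where $f$ is affine. A successful direction $h=(h_u,h_z,h_v)$ must therefore satisfy

$$\frac{\|h_v\|}3\le h_z<\frac{\|a_k\|}{G_k}\le\frac{2A}{\lambda\Gamma}\sqrt{\xi_k},\qquad\text{where }\ \xi_k=\frac{r_k^2}{t_T-t_k}\le1.$$

This confines $(h_z,h_v)$ to a subset of $\mathbb R^3$ of volume at most $C\Gamma^{-3}\xi_k^{3/2}$. If $r_k=r$, then $\xi_k=1/(T-k)$. If $r_k>r$, then $k\le T/2$, so $t_T-t_k\ge1/2$ and $\xi_k^{3/2}\le2r_k^2$. Thus $\sum_{k<T}\xi_k^{3/2}\le3+2S$. By Lemma 2.1, we can fix $\Gamma$, independently of $T$, so that all these polls fail for at least half of the orientations. Fix such an orientation.

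*The SPG steps follow the path.* Suppose that $k<T$ and $x_i=\bar x_i$ for all $i\le k$. The poll fails and $g_k=\bar g_k$. For $k=0,1$, (4.7) gives

$$1/\hat\lambda_k\ge\|w_k\|/(3\lambda)\ge1/\lambda,$$

because $r_k\ge3$. For $k\ge2$, the orthogonality in (4.8) gives

$$\hat\lambda_k=\frac{\|w_{k-2}\|^2}{w_{k-2}^\top(a_{k-1}-a_{k-2})}=\lambda.$$

In both cases $\lambda_k=\lambda$, so $d_k=\bar x_{k+1}-\bar x_k$. Moreover, $f_{k+1}-f_k\le-\|w_k\|^2/\lambda=g_k^\top d_k<0$. The step $\alpha=1$ is accepted and successful. By induction, $x_k=\bar x_k$ for all $k\le T$. Also, $\chi(x_k)=\|a_k\|\ge r/\lambda$ for $k<T$.

*The polls in the last ball succeed.* On $B_T$, we have $f=f_T-rz$. Every poll set in $\mathbb R^9$ contains a direction with $h_z\ge1/3$, and such a direction belongs to the convex cone $\mathcal C_{1/3}$. Hence the poll succeeds whenever $B(x_k;\delta_k)\subset B_T$. The iterates therefore remain in $B_T$ for at least $\lfloor r/(4\delta_0\theta^T)\rfloor$ further iterations, and $\chi=r$ at all of them.

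Choose $T=\lfloor(\min\{1,1/\lambda\}/(2\varepsilon))^2\rfloor$. Then $\chi\ge2\varepsilon$ at all the iterates above, and $r/(4\delta_0\theta^T)\ge\exp(c\varepsilon^{-2})$ for small $\varepsilon$. ∎

Theorems 4.5 and 4.7 hold for complete polling and for opportunistic polling in any order. They do not use Hypothesis 3.2.

## 5. Variants of the algorithm.

We now examine three modifications that might be expected to remove the exponential cost.

### 5.1. Projecting the poll points.

In several experiments of [8], the poll points are replaced by $P_\Omega(x_k+\delta_kh)$; see also [14] for projected polling on smooth sets. We consider this variant, with the least squares simplex gradient computed from the projected points.

THEOREM 5.1. *Assume Hypotheses 3.2 and 3.3, and let the poll points be projected. There are $L,R,\Delta,c>0$, depending only on the parameters, such that for every $0<\varepsilon\le c$ some problem in $\mathbb R^9$ satisfies Hypothesis 3.1 and the conclusion of Theorem 4.7. Its feasible set is $\mathcal C_\beta\cap B(0;R_0)$, where $R_0$ is fixed and $\beta\le1/3$ depends on $\varepsilon$.*

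*Proof.* Take $u\in\mathbb R\times\mathbb R^3$ and $v\in\mathbb R^4$.

*The projection.* The map $P=P_{\mathcal C_\beta}$ preserves $u$. Put $\nu=(\beta z+\|v\|)/(1+\beta^2)$. The pair $(z,v)$ is unchanged if $z\ge\beta\|v\|$, is sent to $0$ if $\nu\le0$, and is sent to $\nu(\beta,v/\|v\|)$ otherwise. Hence the $z$ coordinate of $P(x)$ is

$$Z(x)=\max\{0,z,\beta\nu\}.$$

This function is convex and positively homogeneous, so it is subadditive.

The same formulas give $P(h)-P(-h)=(2h_u,h_z,2h_v)+O(\beta)$, uniformly over unit vectors $h$. For small $\beta$, the projected poll directions therefore span $\mathbb R^9$. Since $P(\bar x_k+\delta h)=\bar x_k+\delta P(h)$, the simplex gradient at $\bar x_k$ is exact when $f$ is affine on $B(\bar x_k;\delta)$.

*The path.* Let $r=T^{-1/2}$, $k_1=\lceil8\delta_0/r\rceil$, and $r_k=\max\{4\delta_0\theta^k,r\}$. For large $T$, we have $2\le k_1\le T/2$ and $r_k=r$ for $k>k_1/2$. The path starts with a straight part ending at $u_{k_1}=0$. For $k<k_1$, set

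$$a_k=(-r/\lambda_{\max},0),\qquad\bar\lambda_k=\lambda_{\max}+\delta_0\theta^k,\qquad u_k=u_{k+1}+\bar\lambda_ka_k,\qquad f_k=a_k^\top u_k.$$

These points are bounded and satisfy $\|u_k\|\ge(k_1-k)r\ge r_k$. For $k_1\le k\le T$, set

$$u_k=\left(0,\varphi\Big(\frac{k-k_1}T\Big)\right),\qquad f_k=-\frac{A^2(k-k_1)}{\lambda_{\min}T}.$$

Let $G_k=\Gamma\|u_T\|$ for $k<k_1$, let $G_k=\Gamma\|u_k-u_T\|$ for $k_1\le k<T$, and let $a_T=0$ and $G_T=-r$. For $k_1\le k<T$, define recursively

$$a_k=(u_k-u_{k+1})/\bar\lambda_k,$$

where $\bar\lambda_k\in[\lambda_{\min},\Lambda]$ is the step length that the algorithm computes from the data at indices $k-2$ and $k-1$, with step size $\delta_0\theta^k$. Then $r/\Lambda\le\|a_k\|\le Ar/\lambda_{\min}$ for all $k<T$.

We check (4.6). All the functions $\ell_k$ with $k<k_1$ coincide. For distinct $k,l\ge k_1$, the conditions follow from $\rho^2\ge|k-l|/T\ge r^2$. For $k<k_1\le l$, we have $\rho^2=\|u_k\|^2+\|u_l\|^2$, and so $\rho\ge r_k\ge r_l$. In addition,

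$$|f_k|\le\rho^2/\lambda_{\max},\qquad|f_l|\le A^2\rho^2/\lambda_{\min},\qquad|G_k-G_l|\le(\Gamma+1)\rho.$$

Lemma 4.6 provides $f$, with constants independent of $T$. Let $x_0=\bar x_0$.

Until the first successful poll, the algorithm uses $\lambda_k=\bar\lambda_k$. For $k=0,1$, this holds because $\hat\lambda_k\ge\lambda_{\max}/r\ge\Lambda$. For $2\le k<k_1$, it holds because $y=0$, and afterwards it holds by construction. Also, $f_{k+1}-f_k\le a_k^\top(u_{k+1}-u_k)<0$. By (4.7), the iterates follow the path.

*The first success comes late.* Put $\beta^2=2Ar/(\Gamma\lambda_{\min})$, which tends to zero as $T\to\infty$. For $k\le T/2$, we have $G_k\ge\Gamma/2$. A direction $h$ succeeds at $\bar x_k$ if and only if

$$a_k^\top h_u+G_kZ(h)<0.\tag{5.1}$$

For $k\le T/2$, this implies $Z(h)<\beta^2$, and hence $\|h_v\|<3\beta$. That ball of $\mathbb R^4$ has volume at most $C/(\Gamma^2T)$. By Lemma 2.1, for a large constant $\Gamma$ and at least half of the orientations, all the polls with $k\le T/2$ fail. A poll at $\bar x_T$ succeeds, since $\beta\le1/3$. The first success thus occurs at some $k\in(T/2,T]$.

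*The success persists.* If $k=T$, the argument of Theorem 4.7 applies. Otherwise, let $h$ satisfy (5.1) and let $\delta=\delta_k$. For any $x\in\Omega$ with $B(x;\delta)\subset B_k$, subadditivity and $G_k\ge0$ give

$$f(P(x+\delta h))-f(x)=\delta a_k^\top h_u+G_k\big(Z(x+\delta h)-Z(x)\big)\le\delta\big(a_k^\top h_u+G_kZ(h)\big)<0.$$

By Hypothesis 3.2, $h$ stays in the poll set. The iterates thus remain in $B_k$ for at least $\lfloor r/(4\delta_0\theta^{T/2})\rfloor$ further iterations.

Since $P$ preserves $u$, we have $\chi\ge\|a_i\|\ge r/\Lambda$ on $B_i\cap\Omega$ for $i<T$. On $B_T\cap\Omega$ we have $\chi=r$. Taking $T=\lfloor(\min\{1,1/\Lambda\}/(2\varepsilon))^2\rfloor$ completes the proof. ∎

### 5.2. Increasing the step size.

Pattern search with simple decrease may double its step size after successful polls and still have a stationary limit point [17]. This fails for the hybrid, whose SPG steps leave the mesh.

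PROPOSITION 5.2. *Let $n=1$, $\Omega=\mathbb R$, $\delta_0=1$, and $\theta=1/2$. Modify DDS-SPG by setting $\delta_{k+1}=2\delta_k$ after each successful poll. There are $f\in\mathcal C^2$ and $x_0$ satisfying Hypothesis 3.1 such that $f'=1$ at every limit point of the iterates.*

*Proof.* Let $p(t)=t^5\cos(\pi\log_2t)$ for $t>0$, and $p(t)=0$ otherwise. Put $\Lambda'=\lambda_{\max}+2$. For $|t|\le1/3$, define

$$f(t)=t+p(t),\qquad f(1+t)=t-p(t),$$

$$f(t-2)=f(t-1)=1,\qquad f(t+2)=f(t+3)=1+2t/\Lambda'.$$

Extend $f$ to a $\mathcal C^2$ function equal to $x^2$ for large $|x|$. Let $t_i=2^{-i-2}$, so that $p(t_i)=(-1)^it_i^5$, and start at $x_0=t_0$.

Suppose that $\delta_{2i}=1$, and that $x_{2i}$ equals $t_i$ for even $i$ and $1+t_i$ for odd $i$. Of these two points, $x_{2i}$ has the larger function value. The poll accepts the other one, since the remaining poll point has value at least $1$.

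The next poll has step size $2$ and fails. Its simplex gradient is $t_i/(2\Lambda')$ and $n_{SPG}=0$, so the step length is $\Lambda'$ and the direction is $-t_i/2$. The full step decreases $f$ by at least $t_i/2-2t_i^5\ge t_i^2/(4\Lambda')$, and is accepted. This gives the assumption for $i+1$. The limit points are $0$ and $1$, where $f'=1$. ∎

### 5.3. Contracting more slowly.

Requiring a decrease of $\delta_k^2$ at the poll step does not suffice. In the proof of Theorem 4.7, a decrease of $r\delta_T/3>\delta_T^2$ is available in the last ball, so the lower bound is unaffected. It does suffice when the contraction is also slowed down.

PROPOSITION 5.3. *Assume Hypothesis 3.1. Modify DDS-SPG so that the step size after $j$ failed polls is $\delta_0/\sqrt{j+1}$, and a poll point is accepted only if it decreases $f$ by at least $\delta_k^2$. If $0<\varepsilon\le1/2$ and $\chi(x_k)>\varepsilon$ for all $k\le N$, then $N\le C\varepsilon^{-2}$, for any choice of the orthogonal matrices $H_k$.*

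*Proof.* Lemma 4.1 and (4.2) remain valid. With $\tau=c\varepsilon^2$, the condition $c_2\delta_{i_j}^2\le c_1\tau/2$ holds for $j\ge C\varepsilon^{-2}$. Hence the number of failed polls is $J=O(\varepsilon^{-2})$. Every successful poll decreases $f$ by at least $\delta_0^2/(J+1)$. Therefore $N\le J+(J+1)\Delta/\delta_0^2$. ∎

## 6. Concluding remarks.

With prescribed orthonormal poll bases that are kept after successful polls, the convergence theory of DDS-SPG can be made quantitative, but only with exponential bounds. The exponents in Theorem 4.3 are optimal up to constant factors, in the regimes of Table 1. The lower bounds hold for every prescribed sequence of bases, so better equidistribution of the directions cannot improve them. Proposition 5.3 shows that two small changes restore the usual order $\varepsilon^{-2}$.

These are worst-case statements, and they do not contradict the numerical results of [8]. A fixed stopping tolerance on $\delta_k$, as used there, would end our examples early, but for small $\varepsilon$ it would do so at a point that misses the target accuracy. Our hard instances depend on $\varepsilon$ and have an edge in the feasible set. We leave open whether a single problem can exhibit a logarithmic rate, and what the optimal exponents are when the feasible set is a ball.
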